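# On Sequential Distributed Testing for Gaussian Correlations: When One Bit Stream Is Optimal Under Every Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two terminals observe unlimited samples of standard, jointly Gaussian variables whose correlation coefficient is one of $M$ known values in $(0,1)$. One terminal emits a stream of bits. The other reads until it is ready to decide, and cannot influence the stream. We study the expected number of bits read, to first order as the error probabilities vanish exponentially. In centralized sequential testing, one test is optimal under all hypotheses at once. We show that here this holds if and only if $M$ explicit numbers form a nonincreasing sequence, in which case it suffices to send indices of maxima digit by digit. For two hypotheses, the condition always fails when the two error constraints are equal. We find exactly how much a stream that is optimal under the weaker of two correlations must lose under the stronger one; the loss jumps at the threshold. For $M$ hypotheses, the factor lost by serving all of them with one stream lies, in the worst case, between $M/2$ and $(M+1)/2$.

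## I. INTRODUCTION

An encoder observes $X^k$ and a decoder observes $Y^k$, where the pairs $(X_l,Y_l)$ are i.i.d. and jointly Gaussian with standard marginals. The decoder must identify the correlation coefficient with the help of a message from the encoder. Kochman and Wang [1] studied this instance of distributed hypothesis testing [2]–[4] with $k$ unlimited. Their *communication exponent* is the Stein exponent per nat of message. Let $\rho$ be the correlation that must be accepted with high probability, and $\rho'$ the alternative. They showed that sending the index of the largest $X_l$, as in [5], achieves

$$E_{\rm H}(\rho,\rho')=\frac{(\rho-\rho')^2}{1-\rho'^2},\tag{1}$$

and that, for positive correlations, binning this index achieves

$$E_{\rm SHA}(\rho,\rho')=\begin{cases}\dfrac{(\rho-\rho')^2}{(1-\rho^2)(1-\rho'^2)},&\rho<\rho',\\[2mm]\dfrac{(\rho-\rho')^2}{(1-\rho\rho')^2},&\rho>\rho'.\end{cases}\tag{2}$$

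A Stein exponent controls only one kind of error. In centralized testing, sequential tests remove this limitation: a single test minimizes the expected sample size under both hypotheses [6], and so attains both Stein exponents. The same holds asymptotically for $M$ hypotheses [7]. We ask how far (2) can be strengthened in this way. The difficulty is that the two cases of (2) use different bin sizes, and the encoder, whose data have the same law under every hypothesis, cannot tell which is needed.

Under $\mathcal H_j$ let the correlation be $\rho_j$, where $M\ge2$ and

$$0<\rho_0<\rho_1<\dots<\rho_{M-1}<1.$$

A *test* consists of a finite but arbitrary $k$, a map from $X^k$ to a bit stream, and a decoder. The decoder knows $Y^k$, reads the bits in order, and at some point stops and declares a hypothesis. Let $N$ be the amount it has read, in nats. Given positive weights $L_0,\dots,L_{M-1}$, we consider sequences of tests such that, for all large $n$,

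$$P_i\{\text{declare }\mathcal H_j\}\le e^{-nL_j},\qquad i\ne j.\tag{3}$$

A vector of finite costs $(C_0,\dots,C_{M-1})$ is *achievable* if some such sequence has $\limsup_n\mathbb E_j[N]/n\le C_j$ for all $j$. Define

$$\beta_j=\frac{L_j}{\min_{i\ne j}E_{\rm H}(\rho_j,\rho_i)},\qquad C_j^*=(1-\rho_j^2)\beta_j+L_j\mathbf 1\{j\ge1\}.\tag{4}$$

For $M=2$ this gives $C_j^*=L_j/E_{\rm SHA}(\rho_j,\rho_{1-j})$. Our main result says which of these costs can be attained together.

**Theorem 1:** Every achievable vector satisfies $C_j\ge C_j^*$ for all $j$. Let $S$ be a nonempty set of hypotheses. Some achievable vector has $C_j=C_j^*$ for all $j\in S$ if and only if

$$\beta_i\ge\beta_j\quad\text{for all }i<j\text{ in }S.\tag{5}$$

For $M=2$, both exponents in (2) are therefore attained by one test exactly when

$$\frac{L_1}{L_0}\le\frac{1-\rho_1^2}{1-\rho_0^2}.\tag{6}$$

This never holds for $L_0=L_1$. The next result gives the exact loss at one end of the resulting tradeoff.

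**Theorem 2:** Let $M=2$, and suppose that (6) fails. The smallest $C_1$ for which $(C_0^*,C_1)$ is achievable is

$$C_1^*+\left[1-\left(\frac{1-\rho_0\rho_1}{1-\rho_0^2}\right)^2\right]C_0^*.\tag{7}$$

The added term does not depend on $L_1$, so it appears in full as soon as (6) is violated. With more hypotheses the loss can grow linearly in $M$.

**Theorem 3:** The vector $K\cdot(C_0^*,\dots,C_{M-1}^*)$ is always achievable for $K=(M+1)/2$. If the $L_j$ are equal and $\rho_j=1-a^{j+1}$ with $0<a<1$, it is achievable only if

$$K\ge\frac M2\left(\frac{1-a}{1+a}\right)^2.$$

Sequential distributed testing has been studied at zero rate, with a constraint on the number of samples [8]. Variable-length messages, whose length the encoder chooses, were studied in [9]. In spirit, the closest question to ours is that of perfect scalability in source coding for decoders with different side information [10].

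In Section II we attach to each message a nondecreasing function, its profile. In Section III we give the schemes. They combine the binned index of the maximum [1], [11] with incremental binning, which is familiar from source coding [10], [12].

In Section IV we bound divergences in terms of the profile. The leading terms of our two bounds have known relatives. The first is a Gaussian, per-nat counterpart of the finite-alphabet converse in [13, Theorem 5], which is credited there to concurrent work based on the method of [14]. Our proof uses the Ornstein–Uhlenbeck flow, which was applied to this problem in [15]. The second is the side-information bound of Rahman and Wagner [16]. We add a correction term to each. In Section V these terms let us determine enough of the profile of every optimal message to prove the three converses. There we also treat two correlations of opposite signs.

## II. PRELIMINARIES: THE PROFILE OF A MESSAGE

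*Notation.* We write $X,Y$ for $X^k,Y^k$, and $\gamma$ for the standard Gaussian law on $\mathbb R^k$. No constant below depends on $k$. A *message* $W$ is a function of $X$ with finitely many values; values of probability zero are discarded. We denote by $D_W(\rho\|\rho')$ the divergence between the laws of $(W,Y)$ under correlations $\rho$ and $\rho'$. We shall use the standard bound

$$D(\mu\|\gamma)\ge\tfrac12\left\|\textstyle\int z\,d\mu(z)\right\|^2.\tag{8}$$

*Posterior probabilities.* Under correlation $\rho\in(-1,1)$ we have $X=\rho Y+\sqrt{1-\rho^2}\,Z$, with $Z\sim\gamma$ independent of $Y$. Let $g_\rho(w,y)=\Pr\{W=w\mid Y=y\}$. This is the Ornstein–Uhlenbeck semigroup applied to an indicator. It is positive and smooth, has bounded derivatives in $y$, and satisfies

$$\rho\,\partial_\rho g_\rho=-\mathcal Lg_\rho,\qquad\nabla\log g_\rho(w,y)=\frac{\rho}{\sqrt{1-\rho^2}}\,\mathbb E[Z\mid W=w,Y=y],\tag{9}$$

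where $\mathcal L=\Delta-y\cdot\nabla$. Conditioning $Z$ on an event of probability $g$ produces a law at divergence $\log(1/g)$ from $\gamma$. Hence (8) gives

$$\|\nabla\log g_\rho\|^2\le\frac{2\rho^2}{1-\rho^2}\log\frac1{g_\rho}.\tag{10}$$

*The profile.* Let $(B_t)$ be a standard Brownian motion in $\mathbb R^k$ with $B_1=X$. For $\rho\neq0$, the pair $(X,B_{\rho^2}/\rho)$ has the law of $(X,Y)$ under correlation $\rho$. For $0\le t<1$ define

$$v_t=\frac{\mathbb E[X\mid W,B_t]-B_t}{1-t},\qquad q_W(t)=\tfrac12\mathbb E\|v_t\|^2.$$

We call $q_W$ the *profile* of $W$. By (9), under correlation $\rho$,

$$\mathbb E\|\nabla\log g_\rho(W,Y)\|^2=2\rho^2q_W(\rho^2).\tag{11}$$

The process $v_t$ is the Föllmer drift of the law of $X$ given $W$, and the following properties are standard; see [17].

**Lemma 1:**

1) For $s\le t<1$, we have $\mathbb E[B_t-B_s\mid W,B_s]=(t-s)v_s$ and $\frac12\mathbb E\|v_t-v_s\|^2=q_W(t)-q_W(s)$. In particular, $q_W$ is nondecreasing.
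2) $I(W;B_t)=\int_0^tq_W$. In particular, $\int_0^1q_W\le H(W)$.
3) If $W'$ is a function of $W$, its drift is $v'_t=\mathbb E[v_t\mid W',B_t]$. In particular, $q_{W'}\le q_W$.

*Proof:* Given $X$, the process $B$ is a Brownian bridge. So the mean of $B_t-B_s$, given $X$ and the path up to time $s$, is $(t-s)(X-B_s)/(1-s)$. This gives the first identity, and shows that $(X-B_t)/(1-t)$ is a martingale. Its projection on $W$ and the path up to time $t$ is $v_t$, by the Markov property. Thus $v_t$ is a martingale, which gives the second identity.

Next, $B_t$ is an observation of $X$ in Gaussian noise at signal-to-noise ratio $t/(1-t)$. The derivative of mutual information in this ratio is half the minimum mean-squared error [18]. The derivative of $I(W;B_t)=I(X;B_t)-I(X;B_t\mid W)$ is therefore $\frac12\mathbb E\|\mathbb E[X\mid W,B_t]-B_t\|^2=(1-t)^2q_W(t)$. Changing variables gives 2). Part 3) is the tower property. ∎

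As a guide, one may picture the profile of a binned index as a rectangle: zero up to a point set by the bin size, and equal to the length of the index afterwards. Condition (5) says that the optimal rectangles are nested.

## III. SENDING THE INDEX OF THE MAXIMUM DIGIT BY DIGIT

### A. One Block

A *block of size $m$* consists of $2^{\lceil m/\log2\rceil}$ samples. Fix a small $\epsilon>0$.

- **Encoder:** Find the index $J$ of the largest $X$-sample in the block. Send a flag, which is 1 if $|X_J/\sqrt{2m}-1|\le\epsilon$, and then binary digits of $J$. The block is *at level* $\tau\in[0,1)$ once $\lceil(1-\tau)m/\log2\rceil$ digits have been sent. This costs $(1-\tau)m+O(1)$ nats.
- **Decoder:** At level $\tau$ the digits leave a bin of at most $2e^{\tau m}$ indices. Let $\hat\rho$ be the largest $Y$-sample in the bin, divided by $\sqrt{2m}$. The block *supports* $\rho$ if the flag is 1 and $|\hat\rho-\rho|\le2\epsilon$.

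**Lemma 2:** Let $\rho\neq\rho'$ lie in $(0,1)$, and let $\tau\le\rho^2$. As $m\to\infty$, a block at level $\tau$ supports $\rho$ with probability tending to one under $\rho$. Under $\rho'$ it does so with probability at most $\exp\{-m(E-O(\epsilon))\}$, where

$$E=\begin{cases}E_{\rm H}(\rho,\rho'),&\rho'>\rho,\\\min\{E_{\rm H}(\rho,\rho'),\ \rho^2-\tau\},&\rho'<\rho.\end{cases}$$

*Proof:* Let $r>0$ be the true correlation, and condition on $(J,X_J)$. Then $Y_J\sim\mathcal N(rX_J,1-r^2)$. Every other $X_l$ is a standard Gaussian conditioned to lie below $X_J$, so $Y_l$ is stochastically smaller than a standard Gaussian. For $x>0$, the probability that some $l\ne J$ in the bin has $Y_l\ge x\sqrt{2m}$ is thus at most $2e^{-m(x^2-\tau)}$.

Under $\rho$, we have $X_J/\sqrt{2m}\to1$ and $Y_J/\sqrt{2m}\to\rho$ in probability. Taking $x=\rho+2\epsilon$ proves the first claim.

Under $\rho'>\rho$, support requires $Y_J$ to deviate from its conditional mean by at least $(|\rho-\rho'|-3\epsilon)\sqrt{2m}$. This has exponent $E_{\rm H}(\rho,\rho')-O(\epsilon)$. Under $\rho'<\rho$, support requires either such a deviation or some $l\ne J$ in the bin with $Y_l\ge(\rho-2\epsilon)\sqrt{2m}$. ∎

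### B. Nested Blocks

Set $\tau_0=\rho_0^2$, and $\tau_j=\rho_j^2-L_j/\beta_j$ for $j\ge1$. Then $C_j^*=(1-\tau_j)\beta_j$. For $0<\rho'<\rho<1$,

$$\rho^2-E_{\rm H}(\rho,\rho')-\rho\rho'=\frac{\rho'(\rho-\rho')(1-\rho\rho')}{1-\rho'^2}>0.\tag{12}$$

Hence $\tau_j>\rho_{j-1}\rho_j>\tau_{j-1}$ for $j\ge1$.

A *check for $\mathcal H_j$* uses disjoint blocks of total size $n\beta_j$, all at level $\tau_j$. The decoder stops and declares $\mathcal H_j$ if they all support $\rho_j$. The blocks are independent, so the exponents in Lemma 2 add. The check passes with probability tending to one under $\mathcal H_j$, and with probability at most $e^{-n(L_j-O(\epsilon))}$ under every other hypothesis.

Each of our tests makes at most one check per hypothesis. If no check passes, the decoder reads a final segment that contains the signs of $O(n)$ fresh samples, and decides from the fraction that agree with its own signs. By Hoeffding's inequality, this segment can be given error probabilities below $\frac12e^{-n\max_jL_j}$.

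To meet (3), enlarge all blocks by a factor $1+\delta$ and take $\epsilon$ small; then let $\delta\downarrow0$ slowly with $n$. The whole stream has length $O(n)$. Therefore, if there is a check for $\mathcal H_j$, then $\mathbb E_j[N]$ is at most its position in the stream plus $o(n)$.

Now assume (5). For $j\in S$ take a block of size $n(\beta_j-\beta_{j'})$, where $j'$ is the next larger element of $S$, and $\beta_{j'}=0$ if there is none. Blocks of size zero are dropped.

- **Encoder:** Go through $S$ in decreasing order. At stage $j$, bring all blocks with labels at least $j$ to level $\tau_j$. The levels decrease from stage to stage, so this only requires further digits.
- **Decoder:** At the end of stage $j$, use these blocks to check for $\mathcal H_j$.

These blocks have total size $n\beta_j$, and nothing else has been sent. The check thus occurs after $nC_j^*+o(n)$ nats, which proves the direct part of Theorem 1.

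### C. Serving the Hypotheses in Turn

Let $M=2$ and suppose that (6) fails, that is, $\beta_1>\beta_0$. Send a block of size $n\beta_0$ to level $\tau_0$, and check for $\mathcal H_0$. Then send a block of size $n(\beta_1-\beta_0)$ to level $\tau_1$, and check for $\mathcal H_1$ with both blocks, ignoring the surplus digits of the first. This achieves $C_0=C_0^*$ and

$$C_1=C_1^*+(\tau_1-\tau_0)\beta_0.\tag{13}$$

Since $1-\tau_1=(1-\rho_0\rho_1)^2/(1-\rho_0^2)$, this equals (7).

For general $M$, give each $\mathcal H_j$ its own block of size $n\beta_j$, sent to level $\tau_j$. Send the blocks in increasing order of $(C_j^*)^2\xi_j$, where the $\xi_j$ are i.i.d. exponential. The encoder draws this order from spare samples and announces it in $O(1)$ bits. The expected position of the check for $\mathcal H_j$, divided by $n$, tends to

$$C_j^*+\sum_{i\ne j}C_i^*\,\frac{(C_j^*)^2}{(C_i^*)^2+(C_j^*)^2}\le\frac{M+1}2\,C_j^*.$$

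This proves the direct parts of Theorems 2 and 3.

## IV. TWO BOUNDS ON THE DIVERGENCE

### A. Han-Style Bound

The first bound corresponds to a deviation of $Y_J$ in Lemma 2. Its correction term penalizes a profile that is not constant to the right of $\rho^2$.

**Lemma 3:** Let $\rho\ne\rho'$ lie in $(-1,1)$.

1) If $\rho,\rho'>0$ and $\rho^2<\theta<1$, there is an $\eta=\eta(\rho,\rho',\theta)>0$ such that every message satisfies

$$\frac{1-\rho^2}{E_{\rm H}(\rho,\rho')}\,D_W(\rho\|\rho')\le\int_{\rho^2}^1q_W-\eta\int_\theta^1\big(q_W(t)-q_W(\theta)\big)\,dt.\tag{14}$$

2) If $\rho\rho'\le0$, then $D_W(\rho\|\rho')\le E_{\rm H}(\rho,\rho')H(W)$.

*Proof:* Write $q=q_W$. If $\rho'=0$, then $D_W=\int_0^{\rho^2}q\le\rho^2H(W)$ by Lemma 1. Otherwise, changing the sign of $Y$ if necessary, assume $\rho'>0$.

We move the pair of correlations from $(1,1)$ to $(\rho,\rho')$ along the curve $(z(r),r)$, where

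$$z(r)=r+\alpha\left(\frac1r-r\right),\qquad\alpha=\frac{\rho'(\rho-\rho')}{1-\rho'^2},\qquad\rho'\le r\le1.$$

In the variable $u=\rho'^2(r^{-2}-1)/(1-\rho'^2)\in[0,1]$, the square of $z$ is

$$\zeta(u)=\frac{((1-u)\rho'+u\rho)^2}{(1-u)\rho'^2+u}=1-(1-\rho^2)u-\frac{u(1-u)(1-\rho\rho')^2}{(1-u)\rho'^2+u}.\tag{15}$$

In particular, $|z(r)|<1$ for $r<1$. We first show that

$$D_W(\rho\|\rho')\le E_{\rm H}(\rho,\rho')\int_0^1q(\zeta(u))\,du.\tag{16}$$

Let $\mathcal W$ be the range of $W$, and put

$$g=(1-\epsilon)g_{z(r)}+\frac{\epsilon}{|\mathcal W|},\qquad h=(1-\epsilon)g_r+\frac{\epsilon}{|\mathcal W|},\qquad\ell=\log\frac gh.$$

Define $F(r)=\sum_w\int g\,\ell\,d\gamma$. The functions $g,h$ are bounded away from zero, which justifies the differentiation and integration by parts below. As $r\uparrow1$ they have the same limit in $L^2(\gamma)$, so $F(r)\to0$.

There is at most one $r$ with $z(r)=0$. At every other $r<1$, put $\lambda=rz'(r)/z(r)$. By (9),

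$$\begin{aligned}rF'(r)&=\sum_w\int\Big(-\lambda\,\ell\,\mathcal Lg+\frac gh\,\mathcal Lh\Big)d\gamma\\&=\sum_w\int g\,\Big(\|\nabla\ell\|^2-(1-\lambda)\,\nabla\ell\cdot\nabla\log g\Big)d\gamma\\&\ge-\frac{(1-\lambda)^2}4\sum_w\int\frac{\|\nabla g\|^2}{g}\,d\gamma.\end{aligned}$$

The last sum is at most its value at $\epsilon=0$, which is $2z^2q(z^2)$ by (11). Also $(1-\lambda)z=z-rz'=2\alpha/r$. Therefore

$$F(\rho')\le2\alpha^2\int_{\rho'}^1q(z(r)^2)\,r^{-3}\,dr=E_{\rm H}(\rho,\rho')\int_0^1q(\zeta(u))\,du.$$

Letting $\epsilon\downarrow0$ gives (16), by lower semicontinuity of divergence.

For 1), write $q=q_1+q_2$ with $q_1=\min\{q,q(\theta)\}$. Both parts are nonnegative and nondecreasing, and $q_2=0$ on $[0,\theta]$. By (15), $\zeta(u)\le1-(1-\rho^2)u$, so

$$\int_0^1q_1(\zeta(u))\,du\le\frac1{1-\rho^2}\int_{\rho^2}^1q_1.$$

If $\zeta(u)>\theta$, the same bound on $\zeta$ implies $1-u\ge\theta-\rho^2$. Then (15) gives $\zeta(u)\le1-bu$, where $b=1-\rho^2+(\theta-\rho^2)(1-\rho\rho')^2$. Hence

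$$\int_0^1q_2(\zeta(u))\,du\le\frac1b\int_\theta^1q_2.$$

Adding the two bounds gives (14) with $\eta=1-(1-\rho^2)/b$.

For 2), note that $\zeta$ is convex, being the square of an affine function divided by a positive affine function. It is at most 1 at both ends and vanishes at some $u_0\in(0,1]$. So it lies below the function that falls linearly from 1 to 0 on $[0,u_0]$ and, if $u_0<1$, rises linearly back to 1 on $[u_0,1]$. That function preserves the uniform law on $[0,1]$. The integral in (16) is thus at most $\int_0^1q\le H(W)$. ∎

### B. Rahman–Wagner-Style Bound

The second bound corresponds to a false maximum in the bin. Its correction term penalizes a message whose drift is already settled at time $\rho\rho'$.

**Lemma 4:** Let $0<\rho'<\rho<1$, $s=\rho\rho'$, and $s<\theta<1$. Put

$$\sigma_1^2=s(1-s/\theta),\qquad\sigma_2^2=\rho^2-s,\qquad\kappa(\theta)=\frac{\sigma_1^2\sigma_2^2}{\sigma_1^2+\sigma_2^2}.$$

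Then every message satisfies

$$D_W(\rho\|\rho')\le\int_s^{\rho^2}q_W-\frac{\kappa(\theta)}2\,\mathbb E\big\|\mathbb E[v_s\mid W,B_\theta]\big\|^2.\tag{17}$$

*Proof:* Write $B_s=(s/\theta)B_\theta+\sigma_1Z_1$, where $Z_1\sim\gamma$ is independent of $(X,B_\theta)$. Adjoin a vector $Z_2$, and set $Y=(B_s+\sigma_2Z_2)/\rho$. Consider two laws for $(W,B_\theta,Z_1,Z_2)$:

- Under $\mathsf Q$, the vector $Z_2\sim\gamma$ is independent of the Brownian motion.
- Under $\mathsf P$, given $(W,B_s,B_\theta)$, it is drawn from the conditional law of $(B_{\rho^2}-B_s)/\sigma_2$ given $(W,B_s)$.

Under $\mathsf P$, the pair $(W,Y)$ has its law for correlation $\rho$. Under $\mathsf Q$, it has its law for correlation $s/\rho=\rho'$. By Lemma 1,

$$D(\mathsf P\|\mathsf Q)=I(W;B_{\rho^2}\mid B_s)=\int_s^{\rho^2}q_W.$$

Let $Z_\perp=(\sigma_1Z_2-\sigma_2Z_1)/\sqrt{\sigma_1^2+\sigma_2^2}$. Under $\mathsf Q$ it is standard Gaussian and independent of $(W,B_\theta,Y)$. The chain rule, (8) and Jensen's inequality give

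$$D(\mathsf P\|\mathsf Q)\ge D_W(\rho\|\rho')+\tfrac12\mathbb E\big\|\mathbb E_{\mathsf P}[Z_\perp\mid W,B_\theta]\big\|^2.$$

Finally, $\mathbb E[Z_1\mid W,B_\theta]=0$, and $\mathbb E_{\mathsf P}[Z_2\mid W,B_s,B_\theta]=\sigma_2v_s$ by Lemma 1. Hence $\mathbb E_{\mathsf P}[Z_\perp\mid W,B_\theta]=\sqrt{\kappa(\theta)}\,\mathbb E[v_s\mid W,B_\theta]$. ∎

## V. LOWER BOUNDS AND COMPARISON

### A. From Stopping Times to Nested Messages

Fix a sequence of tests satisfying (3). The stopping time depends on $Y$, so the string that is read is not a message in the sense of Section II. We get around this by showing that the encoder can predict the decoder's likelihood ratios.

For a message $U$ and an event $G$ determined by $X$, let $U^G$ equal $U$ on $G$ and a new symbol $*$ elsewhere. The probability of $G$ does not depend on the hypothesis.

**Lemma 5:** Fix $j$ and a bounded sequence $c=c_n\ge0$. Let $U$ be the first $\lfloor nc/\log2\rfloor$ bits of the stream. There is an event $G_j$, determined by $X$, with

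$$\Pr(G_j)\ge P_j\{N\le nc\}-o(1),$$

such that, uniformly over events $G\subseteq G_j$ determined by $X$,

$$H(U^G)\le nc\Pr(G)+\log2,\qquad D_{U^G}(\rho_j\|\rho_i)\ge nL_j\Pr(G)-o(n)\quad(i\ne j).$$

*Proof:* Let $g_\rho$ be the posterior of $U$, and put

$$\ell_i=\log\frac{g_{\rho_j}(U,Y)}{g_{\rho_i}(U,Y)},\qquad\bar\ell_i=\mathbb E_j[\ell_i\mid X].$$

Given $X$, the message is fixed and $Y$ is Gaussian with covariance at most the identity. The Gaussian Poincaré inequality and (10) give

$$\mathbb E_j(\ell_i-\bar\ell_i)^2\le\mathbb E_j\|\nabla_y\ell_i\|^2\le O(1)\big(2H(U)+D_U(\rho_j\|\rho_i)\big)=O(n),\tag{18}$$

where the last step uses Lemma 3.

Let $\mathcal A$ be the event that $N\le nc$ and $\mathcal H_j$ is declared. It is determined by $(U,Y)$. By (3), $P_j(\mathcal A)\ge P_j\{N\le nc\}-o(1)$, and

$$P_j\big(\mathcal A\cap\{\ell_i<nL_j-n^{2/3}\}\big)\le e^{nL_j-n^{2/3}}P_i(\mathcal A)\le e^{-n^{2/3}}.$$

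By (18) and Chebyshev's inequality, the event

$$G_j=\{\bar\ell_i\ge nL_j-2n^{2/3}\text{ for all }i\ne j\}$$

therefore has the stated probability.

The entropy bound is immediate. In the divergence, the symbol $*$ contributes a nonnegative amount by the log-sum inequality, since it has the same probability under both hypotheses. For the other symbols, the posterior of $U^G$ is at most $g_{\rho_i}$ under $\mathcal H_i$. Under $\mathcal H_j$ it equals $p\,g_{\rho_j}$, where $p=P_j(G\mid U,Y)$. Thus

$$D_{U^G}(\rho_j\|\rho_i)\ge\mathbb E_j[\mathbf 1_G\,\ell_i]+\mathbb E_j[p\log p]\ge\mathbb E[\mathbf 1_G\,\bar\ell_i]-1,$$

and the claim follows from $G\subseteq G_j$. ∎

We use the lemma along subsequences on which $\Pr(G)$ is bounded away from zero. Let $U_j$ be the prefix chosen for $\mathcal H_j$, and let $\bar q_j$ be the profile of $U_j^G$ divided by $n\Pr(G)$. Apply Lemma 1, then (14) with the alternative that attains the minimum in (4), and then (17) with the alternative $\rho_{j-1}$. For each fixed $\theta\in(\rho_j^2,1)$ we obtain

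$$\int_0^1\bar q_j\le c+o(1),\tag{19}$$

$$\int_{\rho_j^2}^1\bar q_j\ge(1-\rho_j^2)\beta_j+\eta\int_\theta^1\big(\bar q_j(t)-\bar q_j(\theta)\big)\,dt-o(1),\tag{20}$$

$$\int_{\rho_{j-1}\rho_j}^{\rho_j^2}\bar q_j\ge L_j-o(1)\qquad(j\ge1).\tag{21}$$

For two hypotheses we use the same event $G=G_i\cap G_j$. Then one of $U_i^G,U_j^G$ is a function of the other, and by Lemma 1 *the longer prefix has the pointwise larger profile*.

### B. Which Costs Can Be Attained Together

Fix $c$. If $P_j\{N\le nc\}$ does not tend to zero, then (19)–(21), with $G=G_j$ and along a subsequence, give $c\ge C_j^*$. Hence

$$P_j\{N\le nc\}\to0\quad\text{for every }c<C_j^*.\tag{22}$$

This proves $C_j\ge C_j^*$.

Call the tests *optimal under* $\mathcal H_j$ if $\limsup\mathbb E_j[N]/n\le C_j^*$. In that case (22) implies $N/n\to C_j^*$ in $P_j$-probability. We may then choose $c_n\to C_j^*$ in Lemma 5 so that $\Pr(G_j)\to1$.

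With this choice, (19)–(21) leave only $o(1)$ slack, for any $G\subseteq G_j$ of probability bounded away from zero. It follows that

$$\int_{\rho_j^2}^1\bar q_j\to(1-\rho_j^2)\beta_j,\qquad\int_0^{\rho_{j-1}\rho_j}\bar q_j\to0\quad(\text{the latter for }j\ge1),\tag{23}$$

and that the correction term in (20) tends to zero.

The last fact says that $\bar q_j(\theta)$ is within $o(1)$ of the average of $\bar q_j$ over $[\theta,1)$. By monotonicity, this average is at least the average over $[\rho_j^2,1)$, which tends to $\beta_j$. So $\liminf\bar q_j(\theta)\ge\beta_j$ for every $\theta\in(\rho_j^2,1)$. Fatou's lemma on $(\rho_j^2,\theta)$, together with (23), then gives $\limsup\int_\theta^1\bar q_j\le(1-\theta)\beta_j$. We conclude that

$$\bar q_j(\theta)\to\beta_j,\qquad\int_\theta^1\bar q_j\to(1-\theta)\beta_j,\qquad\rho_j^2<\theta<1.\tag{24}$$

Now suppose that the tests are optimal under both $\mathcal H_i$ and $\mathcal H_j$, with $i<j$, and take $G=G_i\cap G_j$. On the nonempty interval $(\rho_i^2,\rho_{j-1}\rho_j)$, the profile $\bar q_i$ tends to $\beta_i>0$ by (24), while the integral of $\bar q_j$ tends to zero by (23). So $U_i$ is the longer prefix for large $n$, and $\bar q_i\ge\bar q_j$ everywhere. Evaluating at any $\theta\in(\rho_j^2,1)$ gives $\beta_i\ge\beta_j$. This completes the proof of Theorem 1. ∎

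### C. The Size of the Jump

Let $M=2$ and $\beta_1>\beta_0$, and let the tests be optimal under $\mathcal H_0$. Choose $U_0$ and $G_0$ as in Section V-B. Fix $c$ such that $P_1\{N\le nc\}$ is bounded away from zero along a subsequence. Take $U_1$ and $G_1$ from Lemma 5, and let $G=G_0\cap G_1$. It suffices to show that $c$ is at least the right-hand side of (13), since the same bound on $\liminf\mathbb E_1[N]/n$ then follows.

By (20),

$$\int_{\rho_1^2}^1\bar q_1\ge(1-\rho_1^2)\beta_1-o(1).\tag{25}$$

The same integral of $\bar q_0$ tends to the smaller value $(1-\rho_1^2)\beta_0$. So this time $U_1$ is the longer prefix for large $n$. With $s=\rho_0\rho_1$, (24) gives

$$\int_0^s\bar q_1\ge\int_0^s\bar q_0\ge(s-\rho_0^2)\beta_0-o(1).\tag{26}$$

For the remaining interval we need the correction term in (17). Fix $\theta\in(s,1)$. Let $v$ and $v'$ be the drifts of $W=U_1^G$ and of $U_0^G$. For random vectors write $\langle V,V'\rangle=\mathbb E[V\cdot V']/(2n\Pr(G))$, with associated norm $|V|$. By Lemma 1 and (24),

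$$|v'_s|^2\to\beta_0,\qquad|v'_\theta|^2\to\beta_0,\qquad|v'_\theta-v'_s|\to0.$$

Also, $|v_s|^2=\bar q_1(s)$ is bounded, by (19) and monotonicity. Since $v'_s$ is a conditional expectation of $v_s$,

$$\langle v_s,v'_\theta\rangle=\langle v_s,v'_s\rangle+o(1)=|v'_s|^2+o(1)\to\beta_0.$$

The vector $v'_\theta$ is a function of $(W,B_\theta)$. The Cauchy–Schwarz inequality therefore gives $|\mathbb E[v_s\mid W,B_\theta]|^2\ge\beta_0-o(1)$, and Lemma 4 yields

$$\int_s^{\rho_1^2}\bar q_1\ge L_1+\kappa(\theta)\beta_0-o(1).\tag{27}$$

Adding (25)–(27) and using (19), we obtain

$$c\ge C_1^*+\big(s-\rho_0^2+\kappa(\theta)\big)\beta_0.$$

As $\theta\uparrow1$,

$$\kappa(\theta)\to\frac{\rho_0(\rho_1-\rho_0)(1-\rho_0\rho_1)}{1-\rho_0^2}=\tau_1-s,$$

where the equality is (12). Hence $c\ge C_1^*+(\tau_1-\tau_0)\beta_0$, which proves Theorem 2. ∎

### D. Widely Separated Correlations

Let all $L_j$ equal $L$. Fix $c>0$, and apply Lemma 5 with this $c$ to each of $j=1,\dots,M-1$, so that the prefix is the same for all of them.

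Suppose that the intersection $G$ of some $d$ of the events $G_j$ has probability not tending to zero. The intervals in (21) are disjoint for different $j$, so (19) forces $dL\le c$. Thus, with probability tending to one, at most $\lfloor c/L\rfloor$ of the events $G_j$ occur. It follows that

$$\sum_{j\ge1}P_j\{N\le nc\}\le\lfloor c/L\rfloor+o(1).$$

Integrate the tail probabilities over $c$. By Fatou's lemma, every achievable vector satisfies

$$\sum_{j\ge1}C_j\ge\int_0^\infty\big(M-1-\lfloor c/L\rfloor\big)^+dc=\frac{M(M-1)}2\,L.\tag{28}$$

For $\rho_j=1-a^{j+1}$ and $i\ne j$ we have

$$\frac{(1-\rho_i^2)(1-\rho_j^2)}{(\rho_i-\rho_j)^2}\le\frac{4a}{(1-a)^2}.$$

By (4), $C_j^*\le L(1+a)^2/(1-a)^2$. Substituting $C_j=KC_j^*$ in (28) proves Theorem 3. ∎

### E. Comparison

We close by comparing the results with three neighboring settings.

1) *Fixed length.* For correlations in $(0,1)$, Lemmas 3 and 4 give $D_W(\rho\|\rho')\le E_{\rm SHA}(\rho,\rho')H(W)$. By data processing, the exponents (2) of [1] are optimal there. Theorem 1 shows that sequential stopping improves neither of them, but allows both at once when (6) holds.

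2) *Opposite signs.* Let $M=2$, with distinct correlations $-1<\rho_0\le0\le\rho_1<1$. Lemma 5 still applies, and with part 2) of Lemma 3 it gives $C_j\ge\beta_j$. At level 0 the bin is $\{J\}$, so the proof of Lemma 2 gives the exponent $E_{\rm H}$ for any signs. Sending in full a block of size $n\min_j\beta_j$, and then one of size $n|\beta_0-\beta_1|$, achieves $(\beta_0,\beta_1)$. In this case there is no tradeoff.

3) *Feedback.* Suppose that the decoder may once send back $\lceil\log_2M\rceil$ bits. In the spirit of [11, Remark 1], it can guess the hypothesis from $\sqrt n$ sign bits and request the block designed for its guess. This achieves all the costs $C_j^*$ together, whatever the weights. The losses in Theorems 2 and 3 are thus removed by a constant amount of feedback.

For a numerical example, take $\rho_0=0.7$, $\rho_1=0.9$ and $L_0=1$, and require the optimal cost $C_0=C_0^*\approx2.42$. The least possible $C_1$ is about $3.42L_1$ up to the threshold $L_1\approx0.373$. There it jumps from about $1.28$ to $2.42$, and afterwards it is about $3.42L_1+1.15$. In general the jump is by the factor $(1-\rho_0^2)^2/(1-\rho_0\rho_1)^2$, which can be arbitrarily close to 4. When (6) fails, we have not determined the rest of the boundary of the achievable region, where $C_0>C_0^*$.

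## REFERENCES

[1] Y. Kochman and L. Wang, "On the communication exponent of distributed testing for Gaussian correlations," in *Proc. 2020 IEEE Inf. Theory Workshop*, 2021.

[2] R. Ahlswede and I. Csiszár, "Hypothesis testing with communication constraints," *IEEE Trans. Inf. Theory*, vol. 32, pp. 533–542, 1986.

[3] T. S. Han, "Hypothesis testing with multiterminal data compression," *IEEE Trans. Inf. Theory*, vol. 33, pp. 759–772, 1987.

[4] H. Shimokawa, T. S. Han, and S. Amari, "Error bound of hypothesis testing with data compression," in *Proc. IEEE Int. Symp. Inf. Theory*, 1994.

[5] U. Hadar and O. Shayevitz, "Distributed estimation of Gaussian correlations," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[6] A. Wald and J. Wolfowitz, "Optimum character of the sequential probability ratio test," *Ann. Math. Statist.*, vol. 19, pp. 326–339, 1948.

[7] V. P. Dragalin, A. G. Tartakovsky, and V. V. Veeravalli, "Multihypothesis sequential probability ratio tests, Part I: Asymptotic optimality," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

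[8] S. Salehkalaibar and V. Y. F. Tan, "Distributed sequential hypothesis testing with zero-rate compression," arXiv:2109.08614, 2021.

[9] S. Salehkalaibar and M. Wigger, "Distributed hypothesis testing with variable-length coding," arXiv:2005.08610, 2020.

[10] C. Tian and S. N. Diggavi, "Side-information scalable source coding," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[11] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Communication complexity of estimating correlations," in *Proc. ACM Symp. Theory of Computing*, 2019, arXiv:1901.09100.

[12] M. Feder and N. Shulman, "Source broadcasting with unknown amount of receiver side information," in *Proc. IEEE Inf. Theory Workshop*, 2002.

[13] H. Wu and S. Watanabe, "Distributed hypothesis testing against dependence," arXiv:2608.24403, 2026.

[14] Z. Wen and A. Gohari, "A new upper bound for distributed hypothesis testing using the auxiliary receiver approach," arXiv:2409.14148, 2024.

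[15] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Error exponents in distributed hypothesis testing of correlations," in *Proc. IEEE Int. Symp. Inf. Theory*, 2019, pp. 2674–2678.

[16] M. S. Rahman and A. B. Wagner, "On the optimality of binning for distributed hypothesis testing," *IEEE Trans. Inf. Theory*, vol. 58, pp. 6282–6303, 2012.

[17] J. Lehec, "Representation formula for the entropy and functional inequalities," *Ann. Inst. Henri Poincaré Probab. Stat.*, vol. 49, 2013.

[18] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, pp. 1261–1282, 2005.
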